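# The Price of Rectangularization in Policy Optimization for Adversarial Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of policy optimization with occupancy envelopes in episodic linear mixture MDPs with adversarial losses, bandit feedback and unknown transitions. Cheng, Zhao and Li (2026) relax a least-squares confidence ellipsoid to a rectangular set and prove regret $\widetilde{\mathcal O}(H^{3/2}\sqrt{SAK}+dH^{3/2}S^{3/2}\sqrt K)$. We show that their algorithm attains both terms for all large $K$, every ridge parameter, and every step size for which their analysis gives a nontrivial bound. Our instances have $\Theta(n)$ states per layer, where $\max\{d-1,384\}\le n\le d^{\lfloor H/4\rfloor}$. On these instances the relaxation is responsible for the large transition term. For the same loss function, computing the envelopes over the unrelaxed ellipsoid lowers that term by a factor $S/H$, up to logarithms. Changing the estimator does not remove the effect entirely: with any valid rectangular sets whose rows follow the linear model, the regret is $\Omega(\min\{HK,dH^2S\})$. These are lower bounds for classes of algorithms, not minimax bounds.

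## 1 INTRODUCTION

A reinforcement learning agent that does not know its environment often plans against a set of plausible models. Planning is easy when this set is *rectangular*, meaning that the next-state distribution of each state-action pair can be chosen separately [Iyengar, 2005]. In tabular Markov decision processes (MDPs), the usual confidence sets already have this form.

With function approximation they usually do not. In a *linear mixture MDP* [Ayoub et al., 2020], one $d$-dimensional parameter determines all transitions out of a layer, so a confidence region for the parameter couples the state-action pairs.

Under adversarial losses and bandit feedback, the confidence set also supplies upper and lower bounds on visitation probabilities, called *occupancy envelopes*. Consider $S$ states, $A$ actions, horizon $H$ and $K$ episodes. Li et al. [2024] use a vector least squares (VLS) ellipsoid and obtain regret $\widetilde{\mathcal O}(\sqrt{HSAK}+d\sqrt{HS^3K})$ by global optimization. Cheng et al. [2026] rectangularize the ellipsoid and obtain $\widetilde{\mathcal O}(H^{3/2}\sqrt{SAK}+dH^{3/2}S^{3/2}\sqrt K)$ by local policy updates. They argue that the relaxation is harmless, because the same upper bound on the envelope width holds with and without it.

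Both bounds contain $S^{3/2}$, while the lower bound of Zhao et al. [2023] grows only as $\sqrt S$. Moreover, equal upper bounds do not imply equal behavior. This leads to our question: *is the $S^{3/2}$ term really incurred, and can rectangularization be its cause?*

The answer to both parts is yes. We build an MDP with a region that the true process never enters. VLS cannot exclude a small leak into this region. Every coupled model spreads the leaked mass evenly over $n$ states, whereas a rectangular model can steer all of it to any one of them. The envelopes therefore count the same mass $n$ times, and the resulting bonus holds the learner on a branch with higher loss.

Table 1 summarizes the consequences. They require $d-1\le n\le d^{\lfloor H/4\rfloor}$ and $n\ge384$, and the policy-optimization results require the step-size condition (7) below.

**Table 1:** Known upper bounds and our results, up to constants and logarithms. The entries of order $\sqrt K$ are for large $K$.

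| Method | Known upper bound | This work |
|---|---|---|
| Local updates, rectangular VLS [Cheng et al., 2026] | $H^{3/2}\sqrt{SAK}+dH^{3/2}S^{3/2}\sqrt K$ | matching lower bound |
| Local updates, coupled VLS envelopes | – | at most $H^{3/2}\sqrt{SAK}+dH^{5/2}\sqrt{SK}$ on the instance of Theorem 1(a) |
| Local updates, any valid rectangular sets with linear rows | – | at least $\min\{HK,dH^2S\}$ |
| Global updates, coupled VLS [Li et al., 2024] | $\sqrt{HSAK}+d\sqrt{HS^3K}$ | at least $\sqrt{dHS^3K}$ for large $S$, given the mirror-descent inequality (8) |

## 2 RELATED WORK

**Adversarial MDPs.** Jin et al. [2020] introduced upper occupancy bounds, and Luo et al. [2021] combined them with local updates through dilated bonuses. Jin et al. remark that looser confidence sets would cost their analysis an extra factor $S$. Our example shows that, for VLS, such a factor is actually incurred.

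Recent tabular work closes the horizon gap of policy optimization [Li and Tsuchiya, 2026a] and attains the optimal $\sqrt S$ dependence [Kulkarni et al., 2026, Li and Tsuchiya, 2026b, Zhang, 2026]. In particular, Li and Tsuchiya [2026b] obtain the leading term $\widetilde{\mathcal O}(H\sqrt{SAK})$ against an oblivious adversary. A lower bound of order $S^{3/2}\sqrt K$ for all large $K$ must therefore restrict the learner. Those results improve the guarantees through new algorithms, and they leave open whether the envelope-based algorithms are really worse.

**Lower bounds for restricted learners.** Lattimore and Szepesvári [2017] show that optimism is asymptotically suboptimal in linear bandits. Zhang et al. [2026] prove a gap-dependent lower bound for ellipsoidal bonuses in linear MDPs. Levy et al. [2026] prove a lower bound for local algorithms that observe only returns. Schlisselberg et al. [2026] identify an $H/\eta$ obstacle for a shared step size $\eta$, and our elementary Lemma 4 is a version of that observation. Our main contribution concerns the transition term, for which we know of no earlier lower bound growing faster than $\sqrt S$.

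**Rectangular uncertainty.** It is well known that rectangular sets can be conservative in robust planning [Mannor et al., 2012, Wiesemann et al., 2013]. We quantify this effect for shrinking confidence sets and convert it into regret. The steering mechanism is the classical digit-by-digit routing of butterfly networks [Leighton, 1992].

## 3 PROBLEM SETTING

**Layered episodic MDP.** The states form disjoint layers $\mathcal S_0=\{s_0\},\dots,\mathcal S_H$, and the actions are $1,\dots,A$. In episode $k$ the learner runs a policy $\pi_k$ under a fixed unknown kernel $P^\star$. It sees the trajectory and the values of $\ell_k:\mathcal S\times\mathcal A\to[0,1]$ along it. Let $q^{\pi,P}(s)$ be the probability of visiting $s$, and let $q^{\pi,P}(s,a)=q^{\pi,P}(s)\pi(a\mid s)$. Sums over states range over layers $0,\dots,H-1$. The regret is
$$\mathrm{Reg}(K)=\max_\pi\sum_{k=1}^K\langle q^{\pi_k,P^\star}-q^{\pi,P^\star},\ell_k\rangle .$$

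**Linear mixture transitions and VLS.** For $s\in\mathcal S_h$ we have $P^\star(\cdot\mid s,a)=\Phi(s,a)\theta_h^\star$. The known matrix $\Phi(s,a)$ has $d$ columns and rows of norm at most one. We take the norm bound on $\theta_h^\star$ to be $\sqrt d$. The VLS estimate $\hat\theta_{k,h}$ minimizes
$$F_{k,h}(\theta)=\lambda\|\theta\|_2^2+\sum_{i\le k}\|\Phi(s_{i,h},a_{i,h})\theta-e_{s_{i,h+1}}\|_2^2 .$$
With $\Lambda_{k,h}=\lambda I+\sum_{i\le k}\Phi(s_{i,h},a_{i,h})^\top\Phi(s_{i,h},a_{i,h})$, the ellipsoid is $\Theta_{k,h}=\{\theta:\|\theta-\hat\theta_{k,h}\|_{\Lambda_{k,h}}\le\beta_k\}$. We assume only that
$$(\lambda+1)d\le\beta_k^2\le\beta^2\qquad(0\le k\le K),\tag{1}$$
where $\lambda>0$ may depend on $k$. The radii of Cheng et al. [2026] and Li et al. [2024] satisfy (1), with $\beta=\widetilde{\mathcal O}(\sqrt d)$ for suitable $\lambda$.

**Confidence sets.** The *coupled set* $\mathcal P_k^{\rm ell}$ consists of the kernels generated by one $\theta_h\in\Theta_{k,h}$ per layer. The *rectangularized set* $\mathcal P_k^{\rm rect}$ allows a different $\theta\in\Theta_{k,h}$ for each pair $(s,a)$.

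More generally, we call $(\mathcal P_k)$ *plug-in sets* if each $\mathcal P_k$ is nonempty, compact, rectangular and determined by the first $k$ episodes, and every row $P(\cdot\mid s,a)$ of its kernels has the form $\Phi(s,a)\theta$. The initial set may instead consist of all kernels, as in Cheng et al. [2026].

**Envelopes.** Let $u_k$ and $\underline u_k$ be the pointwise maximum and minimum of $q^{\pi_k,P}$ over $P\in\mathcal P_{k-1}$. The cumulative envelope gap is
$$\Gamma=\sum_{k,s,a}\big(u_k(s,a)-\underline u_k(s,a)\big).$$
We write $\Gamma^{\rm rect}$ and $\Gamma^{\rm ell}$ for the two VLS choices.

**Policy optimization.** The algorithm of Cheng et al. [2026], which we call $\mathsf{PO}$, starts from the uniform policy and sets $\gamma=2\eta H$. Let $Y_{k,h}$ be the observed loss from layer $h$ onward. For $s\in\mathcal S_h$ it computes
$$Q_k^b(s,a)=\frac{Y_{k,h}\,\mathbb 1\{(s_{k,h},a_{k,h})=(s,a)\}}{u_k(s,a)+\gamma},\tag{2}$$
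$$b_k(s)=H\sum_a\pi_k(a\mid s)\,\frac{3\gamma+u_k(s,a)-\underline u_k(s,a)}{u_k(s,a)+\gamma},\tag{3}$$
$$B_k(s,a)=b_k(s)+\Big(1+\frac1H\Big)\max_{P\in\mathcal P_{k-1}}\mathbb E_{s'\sim P(\cdot\mid s,a),\,a'\sim\pi_k(\cdot\mid s')}B_k(s',a'),\tag{4}$$
with $B_k=0$ on layer $H$. It then updates
$$\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp\big(-\eta(Q_k^b(s,a)-B_k(s,a))\big).\tag{5}$$
Their choice of sets is $\mathcal P^{\rm rect}$. We write $\mathsf{PO}^{\rm ell}$ for the variant that takes its envelopes over $\mathcal P_{k-1}^{\rm ell}$ and keeps $\mathcal P_{k-1}^{\rm rect}$ in (4).

Since $\sum_{h=0}^{H-1}(1+1/H)^h\le2H$, we always have $0\le b_k\le3H$, $0\le B_k\le6H^2$ and $0\le\eta Q_k^b\le1/2$.

## 4 CONSTRUCTION

### 4.1 THE INSTANCE

Let $d\ge2$, $A\ge2$ and $H\ge8$. Put $L=\lfloor H/4\rfloor$ and $m=d-1$, and let $n$ be a multiple of $m$ with
$$384\le n\le d^L.\tag{6}$$
Each layer $h\ge1$ has a *safe* state $o_h$, *main* states $x_{h,v}$ and *hidden* states $y_{h,v}$, where $v\in\mathbb Z_n$. Thus $S=1+H(2n+1)$. For $j\in\{1,\dots,m\}$, *group* $j$ consists of the main states with $v\equiv j\pmod m$.

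We define $d$ known kernels $P^0,\dots,P^m$. Under all of them, action 1 at $s_0$ leads to $o_1$, every other action leads to a uniform main state, and $o_h$ leads to $o_{h+1}$. After layer 0, transitions ignore the action. The remaining transitions of $P^j$ are as follows.

- **Leak layers, $1\le h\le L$.** A main state in group $j$ moves to a uniform hidden state. Any other main state moves to a uniform main state, so nothing leaks under $P^0$. The state $y_{h,v}$ moves to $y_{h+1,v}$.
- **Routing layers, $L<h\le2L$.** The state $x_{h,v}$ moves to $x_{h+1,v}$, and $y_{h,v}$ moves to $y_{h+1,\,v+jd^{2L-h}}$.
- **Merge layers, $h>2L$.** Both $x_{h,v}$ and $y_{h,v}$ move to $x_{h+1,v}$.

The columns of $\Phi(s,a)$ are the vectors $P^j(\cdot\mid s,a)/\sqrt d$. The parameter $\theta_h=\sqrt d\,w_h$ gives the kernel $\sum_jw_{h,j}P^j$ at layer $h$. We call a kernel a *mixture* if every $w_h$ is a probability vector.

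The true kernel is $P^\star=P^0$, so hidden states are never visited. We denote this instance by $\mathcal M$.

The *targets* are the main states in layers $2L+2,\dots,H-1$. There are $T=H-2L-2\ge H/4$ such layers. Let $p_k=1-\pi_k(1\mid s_0)$ be the probability of entering the main branch. Each target has true occupancy $p_k/n$.

### 4.2 LEAKS AND SHIFTS

Two kinds of mixtures are hard to distinguish from $P^\star$.

- For $1\le h\le L$ and $1\le j\le m$, the *$r$-leak* at $(h,j)$ uses $(1-r)P^0+rP^j$ at layer $h$ and $P^0$ elsewhere.
- For $z\in\{0,\dots,n-1\}$ with base-$d$ digits $z_{L-1},\dots,z_0$, the *shift* by $z$ uses $P^{z_{2L-h}}$ at routing layer $h$ and $P^0$ elsewhere. It adds $z$ to the index of every hidden state.

A set of kernels is *$r$-permissive* if it contains $P^\star$, at least half of the $r$-leaks, and at least half of the shifts.

## 5 MAIN RESULTS

Throughout, $K\ge2$ and $c>0$ denotes an absolute constant. Theorems 1–3 concern $\mathcal M$ and assume
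$$0<\eta\le\frac1{24H^3},\qquad\gamma A\le\frac1{384}.\tag{7}$$
The first condition is that of Cheng et al. [2026]. The second follows from the first when $A=2$, and it holds for their tuning once $K\ge768A\ln A$. When it fails, the term $\gamma HSAK$ in their analysis exceeds the trivial bound $HK$.

**Theorem 1 (Tightness).** *Run $\mathsf{PO}$ with the rectangularized VLS sets.*

*(a) There is a loss function, the same in every episode, for which*
$$\mathbb E\,\mathrm{Reg}(K)\ge c\min\big\{HK,\ \gamma HSAK+dH^{3/2}S^{3/2}\sqrt K\big\}.$$

*(b) There is a deterministic loss sequence for which $\mathbb E\,\mathrm{Reg}(K)\ge c\min\{K,H/\eta\}$.*

*Consequently, if $K\ge\max\{H^3SA,\,d^2HS^3\}$, then for one of these two choices*
$$\mathbb E\,\mathrm{Reg}(K)\ge c\big(H^{3/2}\sqrt{SAK}+dH^{3/2}S^{3/2}\sqrt K\big).$$

**Theorem 2 (Price of rectangularization).**

*(a) In the run of Theorem 1(a), $\mathbb E\,\Gamma^{\rm rect}\ge c\min\{SK,\,dS^{3/2}\sqrt{HK}\}$. For every learner and all losses, $\mathbb E\,\Gamma^{\rm ell}\le H^2\beta\sqrt{nK}$.*

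*(b) For the loss of Theorem 1(a), the algorithm $\mathsf{PO}^{\rm ell}$ satisfies*
$$\mathbb E\,\mathrm{Reg}(K)\le\frac{\ln A}{\eta}+20\gamma HSAK+24H^3\beta\sqrt{dnK}.$$

Call confidence sets *$\delta$-valid* if, whenever the true kernel is a mixture, they contain it in all episodes with probability at least $1-\delta$.

**Theorem 3 (Arbitrary estimators).** *There is a loss function, the same in every episode, for which $\mathsf{PO}$ with any $\frac1{20}$-valid plug-in sets satisfies*
$$\mathbb E\,\mathrm{Reg}(K)\ge c\min\{HK,\,dH^2S\},\qquad\mathbb E\,\Gamma\ge c\min\{SK,\,dHS\}.$$
*In contrast, for $\delta\le\frac1{20}$ there are $\delta$-valid non-rectangular sets with $\mathbb E\,\Gamma=\mathcal O(H\ln(1/\delta)\ln K)$ on $\mathcal M$, for every learner.*

The last result concerns global methods. Fix any $\gamma>0$. Consider a learner that picks $\pi_k$ and $P_k\in\mathcal P_{k-1}$ before episode $k$ and forms the estimates
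$$\hat\ell_k(s,a)=\frac{\ell_k(s,a)\mathbb 1\{(s,a)\text{ is visited}\}}{u_k(s,a)+\gamma}.$$
Suppose that, for every fixed loss function and every fixed policy $\pi$,
$$\mathbb E\sum_k\langle q^{\pi_k,P_k}-q^{\pi,P^\star},\hat\ell_k\rangle\le R.\tag{8}$$
With $R=\widetilde{\mathcal O}(\sqrt{HSAK})$, this is the mirror-descent step in the analyses of Jin et al. [2020] and Li et al. [2024]. We take it as a hypothesis.

**Theorem 4 (Global updates).** *If such a learner uses $\mathcal P^{\rm rect}$ on $\mathcal M$, then for some fixed loss function*
$$\mathbb E\,\mathrm{Reg}(K)\ge c\min\{HK,\,d\sqrt{HS^3K}\}-R-\gamma SAK-H^2\beta\sqrt{dnK}.$$
*If it uses $\mathcal P^{\rm ell}$, the same holds on a variant of $\mathcal M$ of the same size, with $\sqrt{dHS^3K}$ in place of $d\sqrt{HS^3K}$.*

**Remark 1 (Comparison to prior work).** Theorem 1 matches Theorem 1 of Cheng et al. [2026], and Theorem 2(a) matches their Lemma 16, in every parameter up to logarithms.

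With their tuning, Theorem 2(b) gives $\widetilde{\mathcal O}(H^{3/2}\sqrt{SAK}+dH^{5/2}\sqrt{SK})$. So for $A=2$ and large $K$, rectangular envelopes multiply the regret on $\mathcal M$ by $\widetilde\Omega(n)$ and the gap by $\widetilde\Omega(n\sqrt d)$. Here $n$ can be $2^{\lfloor H/4\rfloor}$ even for $d=2$. Their Remark 1 remains correct as a comparison of worst-case upper bounds.

**Remark 2 (Limits of the plug-in principle).** The bound in Theorem 3 does not grow with $K$, but it rules out a state-free transition term that is valid for all $K$. Take $A=2$, $n=d^L-1$ and $K=dHS$, so that the regret is $\Omega(H^{3/2}\sqrt{dSK})$. Fix a large $H$ and let $d$ grow. Then no valid plug-in sets give $\mathsf{PO}$ a bound of the form $\widetilde{\mathcal O}(\mathrm{poly}(H)\sqrt{SAK}+\mathrm{poly}(d,H)\sqrt K)$ under (7).

**Remark 3 (The depth condition).** Some condition like $n\le d^{\mathcal O(H)}$ is necessary. By Lemma 8, for fixed $d$ and $H$ the $\sqrt K$ coefficient of the rectangular VLS gap is only $\widetilde{\mathcal O}(\sqrt S)$.

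**Analysis outline.**

**Step 1 (what the data cannot exclude).** The VLS sets are $r$-permissive with $r\asymp d\sqrt{n/K}$, for large $K$ (Lemma 1). The factor $\sqrt n$ arises because a leak spread over $n$ states has small Euclidean norm. Any valid sets are $r$-permissive with $r\asymp d/K$, with constant probability (Lemma 7).

**Step 2 (amplification).** A rectangular set can combine all the leaks it contains. It can also take different rows from different shifts, and so steer the leaked mass to any chosen target. This raises each upper envelope by order $p_krH$, against a true occupancy of $p_k/n$ (Lemma 2).

**Step 3 (from envelopes to regret).** The main branch then earns a bonus of order $\min\{H^2,rH^2S\}$. If its loss is a small multiple of this bonus, the update keeps entering it with constant probability (Lemma 3).

## 6 CONCLUSION

The regret bound of Cheng et al. [2026] cannot be improved by sharper analysis, or by retuning within (7). On our instances its transition term comes mostly from rectangular envelopes, which count one unobserved event many times. Better estimators shrink the probability assigned to that event, but every valid rectangular set still counts it repeatedly. We have not determined whether Theorem 3 is tight, and Theorem 4 leaves a factor $\sqrt d$ open for coupled sets.

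---

# Supplementary Material

## A PROOFS AND TECHNICAL DETAILS

Write $\mathbb E_k$ for expectation given the history before episode $k$, and let $I_k=\mathbb 1\{a_{k,0}\ne1\}$. We use $L,T\asymp H$ and $S\asymp Hn$ freely. Note that $u_k(s,a)=u_k(s)\pi_k(a\mid s)$, and similarly for $\underline u_k$.

If a row $\sum_jw_jP^j(\cdot\mid s,a)$ is a distribution, then $\sum_jw_j=1$. This has two consequences.

- Wherever the kernels $P^j$ agree, the row equals that of $P^\star$.
- At a group-$j$ state in a leak layer, the row is uniform on hidden states with weight $w_j\in[0,1]$ and uniform on main states otherwise. Its squared Euclidean distance from the true row is $2w_j^2/n$.

### A.1 WHAT THE VLS ELLIPSOID CONTAINS

**Lemma 1.** *On $\mathcal M$, the ellipsoid $\Theta_{k,h}$ contains $\theta=\sqrt d\,w$ for every probability vector $w$ with*
$$D_{k,h}(\theta):=\sum_{i\le k}\|\Phi(s_{i,h},a_{i,h})(\theta-\theta_h^\star)\|_2^2\le d.$$
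*Hence, for all $k\le K$, the set $\mathcal P_k^{\rm ell}$ and all its supersets are $r_0$-permissive, where $r_0=\min\{1/L,\frac d3\sqrt{n/K}\}$.*

*Proof.* Every column of $\Phi(s,a)$ is constant on the support of $P^\star(\cdot\mid s,a)$. It is therefore orthogonal to $P^\star(\cdot\mid s,a)-e_{s'}$ for every $s'$ in that support. Expanding the squares gives
$$F_{k,h}(\theta)=\lambda\|\theta\|_2^2+D_{k,h}(\theta)+F_0,$$
where $F_0$ does not depend on $\theta$. Thus
$$\|\theta-\hat\theta_{k,h}\|_{\Lambda_{k,h}}^2=F_{k,h}(\theta)-F_{k,h}(\hat\theta_{k,h})\le\lambda\|\theta\|_2^2+D_{k,h}(\theta)\le(\lambda+1)d\le\beta_k^2 .$$

For $P^\star$ and for every shift we have $D_{k,h}=0$, because hidden states are never visited. Let $N_{h,j}$ count the visits to group $j$ at leak layer $h$. At each such layer, at least half of the groups have $N_{h,j}\le2K/m$. For these groups, the $r_0$-leak at $(h,j)$ has
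$$D_{k,h}=\frac{2r_0^2N_{h,j}}n\le\frac{4d^2}{9m}\le d.\qquad\square$$

### A.2 AMPLIFICATION BY RECTANGULAR SETS

**Lemma 2.** *Suppose that $\mathcal P_{k-1}$ is rectangular and $r$-permissive with $r\le1/L$. Then every target $s$ satisfies*
$$\underline u_k(s)\le\frac{p_k}n,\qquad u_k(s)\ge\frac{p_k}n+\frac{p_krL}{16}.\tag{9}$$

*Proof.* The first inequality holds because $P^\star\in\mathcal P_{k-1}$. For the second, let $t\in\mathbb Z_n$ be the index of $s$. We assemble a kernel in $\mathcal P_{k-1}$ row by row, using $P^\star$ for every row not specified.

*Leak layers.* Whenever the $r$-leak at $(h,j)$ belongs to the set, use its rows for group $j$ at layer $h$. Let $f_h$ be the fraction of groups treated in this way, so that $\sum_hf_h\ge L/2$. A trajectory that has not leaked is uniform on the main states. Given entry into the main branch, the probability of leaking is therefore
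$$\mu=1-\prod_{h=1}^L(1-rf_h)\ge1-e^{-rL/2}\ge rL/4 .$$
The leaked mass is uniform on the hidden states of layer $L+1$.

*Routing layers.* Call $v$ *good* if the shift by $z=(t-v)\bmod n$ belongs to the set. For each good $v$, use the rows of that shift along its path from $y_{L+1,v}$ to $y_{2L+1,t}$.

These choices are consistent. If such a path is at $y_{2L-l,v'}$, then $(t-v')\bmod n=z\bmod d^{l+1}$. The next digit is then $z_l=\lfloor((t-v')\bmod n)/d^l\rfloor$, which depends only on the current state.

At least half of the indices are good. The assembled kernel therefore visits $s$ with probability at least
$$p_k\Big(\frac{1-\mu}n+\frac\mu2\Big)\ge\frac{p_k}n+\frac{p_k\mu}4.\qquad\square$$

### A.3 FROM ENVELOPES TO REGRET

**Lemma 3.** *Assume (7), let $0<r\le1/L$, and put*
$$\kappa=\min\{1,\ n\gamma A+nrL/16\},\qquad\Delta=\min\{L,\ H^2\kappa/32\}.$$
*Let the loss be $\Delta/L$ at all main states of layers $1,\dots,L$ and zero elsewhere. Run $\mathsf{PO}$ with plug-in sets. If $\mathcal P_1,\dots,\mathcal P_{K-1}$ are all $r$-permissive with probability at least $1/2$, then*
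$$\mathbb E\,\mathrm{Reg}(K)\ge cK\min\{H,\ \gamma HSA+rH^2S\},\qquad\mathbb E\,\Gamma\ge c\,rHSK .$$

*Proof.* The safe branch has loss zero and the main branch has loss $\Delta$, so $\mathrm{Reg}(K)=\Delta\sum_kp_k$.

Put $G=\gamma A$. Conditions (6) and (7) give $\kappa\ge384G$. For $k\ge2$, let $E_k$ be the event that $\mathcal P_1,\dots,\mathcal P_{k-1}$ are $r$-permissive. It is determined before episode $k$.

**The two bonuses.** For $k\ge2$ the rows at $s_0$ are exact. We can therefore write $B_k(s_0,1)=b_k(s_0)+B_k^{\rm safe}$, and $B_k(s_0,a)=b_k(s_0)+B_k^{\rm main}$ for all $a\ne1$.

Every kernel in the set visits $o_h$ with probability $1-p_k$. By (3), $b_k(o_h)\le3HG/(1-p_k)$, and so
$$B_k^{\rm safe}\le\frac{6H^2G}{1-p_k}.\tag{10}$$

At a target, the observed loss-to-go is zero and $B_k(s,a)$ does not depend on $a$. The policy there stays uniform. Put $\xi=G+u_k(s)-p_k/n$. On $E_k$, Lemma 2 gives $\xi\ge\kappa p_k/n$, and hence
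$$b_k(s)=H\,\frac{3G+u_k(s)-\underline u_k(s)}{u_k(s)+G}\ge H\,\frac{\xi}{p_k/n+\xi}\ge\frac{H\kappa}2 .$$
Bonuses are nonnegative, and $P^\star$ is feasible in (4). Summing over the $T$ target layers gives, on $E_k$,
$$B_k^{\rm main}\ge H^2\kappa/8.\tag{11}$$

**The odds of the safe branch.** Let $V_k=(1-p_k)/p_k$. By Jensen's inequality and the monotonicity of $y\mapsto y/(y+\gamma)$,
$$\sum_{a\ne1}\frac{\pi_k(a\mid s_0)}{p_k}\,e^{-\eta Q_k^b(s_0,a)}\ge\exp\Big(-\frac{\eta\Delta I_k}{p_k+\gamma}\Big).$$
The update (5) therefore yields
$$V_{k+1}\le V_k\,e^{\eta B_k^{\rm safe}}\,e^{-\eta B_k^{\rm main}}\exp\Big(\frac{\eta\Delta I_k}{p_k+\gamma}\Big).$$

Set $\epsilon=\eta H^2\kappa/8$. Both positive exponents lie in $[0,1]$, where $e^y\le1+2y$. Since $V_k/(1-p_k)=1+V_k$, inequality (10) gives
$$V_ke^{\eta B_k^{\rm safe}}\le V_k+12\eta H^2G(1+V_k)\le V_k+\frac\epsilon4(1+V_k).$$
Also,
$$\mathbb E_k\exp\Big(\frac{\eta\Delta I_k}{p_k+\gamma}\Big)\le1+2\eta\Delta\le e^{\epsilon/2}.$$
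Combining these two bounds with (11), we obtain on $E_k$
$$\mathbb E_kV_{k+1}\le e^{-\epsilon/2}\Big(V_k+\frac\epsilon4(1+V_k)\Big).$$

**Conclusion.** For either choice of $\mathcal P_0$ we have $V_1\le1$ and $V_2\le V_1e^{6\eta H^2+1/2}\le3$. Since $E_{k+1}\subseteq E_k$ and $e^{-\epsilon/2}(3+\epsilon)\le3$, induction gives $\mathbb E[V_k\mathbb 1_{E_k}]\le3$ for all $k\ge2$. By Cauchy–Schwarz,
$$\tfrac14\le\Pr(E_k)^2\le\mathbb E[p_k\mathbb 1_{E_k}]\;\mathbb E[(1+V_k)\mathbb 1_{E_k}]\le4\,\mathbb E[p_k\mathbb 1_{E_k}].$$
Together with $p_1\ge1/2$, this gives $\mathbb E\,\mathrm{Reg}(K)\ge\Delta K/16$, which is the first claim.

On $E_k$, Lemma 2 shows that episode $k$ contributes at least $Tn\,p_krL/16$ to $\Gamma$. Summing over $k\ge2$ proves the second claim. $\square$

### A.4 THE COST OF A SMALL STEP SIZE

**Lemma 4.** *Under (7), there is a deterministic loss sequence for which $\mathsf{PO}$ with the rectangularized VLS sets has $\mathbb E\,\mathrm{Reg}(K)\ge\frac14\min\{K,(H-1)\lfloor1/(4\eta)\rfloor\}$.*

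*Proof.* Use consecutive phases $h=1,\dots,H-1$, each of $\lfloor1/(4\eta)\rfloor$ episodes. In phase $h$, the loss is one for every action $a\ne1$ in layer $h$, and zero elsewhere. After the last phase all losses are zero. Always playing action 1 costs nothing.

In layers $h\ge1$ the local confidence sets do not depend on the action, so neither does $B_k$. Thus $\pi_k(a\mid s)\propto e^{-X_k(s,a)}$, where $X_k=\eta\sum_{i<k}Q_i^b\ge0$. In particular, $\pi_k(a\mid s)\ge(1-X_k(s,a))/A$.

In layer $h$, the estimates $Q_i^b$ vanish before phase $h$. During phase $h$ we have $\mathbb E_iQ_i^b\le1$, because $P^\star\in\mathcal P_{i-1}$. So $\mathbb EX_k(s,a)\le1/4$ throughout that phase.

The safe state has occupancy at most one, and each main state has occupancy at most $1/n$. The expected loss in an episode of phase $h$ is therefore at least
$$\frac1A\sum_{a\ne1}\Big(1-\mathbb EX_k(o_h,a)-\frac1n\sum_v\mathbb EX_k(x_{h,v},a)\Big)\ge\frac{A-1}{2A}\ge\frac14.\qquad\square$$

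### A.5 UPPER BOUNDS ON THE LEAK AND THE COUPLED GAP

Let $\mu_k^{\rm ell}$ be the largest probability of reaching a hidden state, given entry into the main branch, over all policies and all kernels in $\mathcal P_{k-1}^{\rm ell}$. Define $\mu_k^{\rm rect}$ in the same way.

**Lemma 5.** *For every learner,*
$$\mathbb E\sum_kp_k\mu_k^{\rm ell}\le H\beta\sqrt{nK},\qquad\mathbb E\sum_kp_k\mu_k^{\rm rect}\le H\beta\sqrt{dnK}.$$

*Proof.* Fix a leak layer $h$. Let $N_{h,j}$ be the visit counts before episode $k$, and put $Z_h=\sum_{j=1}^m(N_{h,j}+1)^{-1}$. Suppose that $\theta=\sqrt d\,w\in\Theta_{k-1,h}$ and $\sum_jw_j=1$. By Lemma 1, $\theta_h^\star$ lies in the same ellipsoid, so
$$\sum_{j\ge1}\frac{2w_j^2N_{h,j}}n\le\|\theta-\theta_h^\star\|^2_{\Lambda_{k-1,h}}\le4\beta^2 .$$

For a coupled kernel, $w_j\in[0,1]$ for all $j\ge1$, and so $\sum_{j\ge1}w_j^2(N_{h,j}+1)\le3n\beta^2$. By Cauchy–Schwarz, the probability of leaking at this layer is at most
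$$\frac1m\sum_{j\ge1}w_j\le\frac{\beta\sqrt{3nZ_h}}m .$$

For a rectangular kernel, each row in group $j$ leaks with probability at most $\beta\sqrt{3n/(N_{h,j}+1)}$. Averaging over the groups gives at most $\beta\sqrt{3nZ_h/m}$, which is $\sqrt m$ times the coupled bound.

The groups visited at layer $h$ on successive entries into the main branch are independent and uniform. After $N$ entries each count is $\mathrm{Bin}(N,1/m)$, so $\mathbb EZ_h\le m^2/(N+1)$. Replacing $p_k$ by $I_k$ and indexing by $N$ gives
$$\mathbb E\sum_kp_k\mu_k^{\rm ell}\le L\sum_{N=0}^{K-1}\beta\sqrt{\frac{3n}{N+1}}\le2L\beta\sqrt{3nK}\le H\beta\sqrt{nK}.$$
The rectangular bound is larger by a factor of at most $\sqrt m$. $\square$

**Lemma 6.** *Suppose that every kernel in $\mathcal P_{k-1}$ is generated by one parameter per layer and leaks with probability at most $\mu$, given entry into the main branch. Then episode $k$ contributes at most $Hp_k\mu$ to $\Gamma$.*

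*Proof.* In a routing layer, each $P^j$ permutes the hidden indices. Any combination with weights summing to one therefore preserves the uniform distribution.

So in each layer $h\in\{2,\dots,2L+1\}$, every main state has occupancy $p_k(1-\mu')/n$ and every hidden state has occupancy $p_k\mu'/n$, for some $\mu'\in[0,\mu]$. Such a layer contributes at most $2p_k\mu$. In all other layers the occupancies equal the true ones. The total is at most $4Lp_k\mu\le Hp_k\mu$. $\square$

### A.6 VALID SETS ARE PERMISSIVE

**Lemma 7.** *Fix a loss function and let $r_1=\min\{1/L,\ m/(20K)\}$. Under $P^\star$, any $\frac1{20}$-valid sets are $r_1$-permissive in all episodes with probability at least $1/2$.*

*Proof.* Under a shift, the history has the same law as under $P^\star$. So each shift, like $P^\star$ itself, is ever excluded with $P^\star$-probability at most $1/20$.

Under an $r_1$-leak, the history can be coupled with the history under $P^\star$ until the first leak. The expected number of visits to the leaking group is at most $K/m$. The coupling thus fails with probability at most $Kr_1/m\le1/20$. Hence each $r_1$-leak is ever excluded with $P^\star$-probability at most $1/10$.

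By Markov's inequality, more than half of the leaks are ever excluded with probability at most $1/5$. For the shifts this probability is at most $1/10$. The total failure probability is at most $1/5+1/10+1/20<1/2$. $\square$

### A.7 SHALLOW MDPS

**Lemma 8.** *Consider any linear mixture MDP, and suppose that $\theta_h^\star\in\Theta_{k-1,h}$ for all $h$. Write $\varphi(s'\mid s,a)$ for the rows of $\Phi(s,a)$, and for $s\in\mathcal S_h$ put*
$$\sigma_k(s,a)=\min\Big\{2,\ 2\beta\sum_{s'}\|\varphi(s'\mid s,a)\|_{\Lambda_{k-1,h}^{-1}}\Big\}.$$
*Then the envelopes over $\mathcal P_{k-1}^{\rm rect}$ satisfy*
$$\sum_{s,a}\big(u_k(s,a)-\underline u_k(s,a)\big)\le2Hd^H\sum_{s,a}q^{\pi_k,P^\star}(s,a)\,\sigma_k(s,a).$$

The proof of Lemma 16 in Cheng et al. [2026] bounds the last sum, accumulated over $k$, by $\widetilde{\mathcal O}(d\sqrt{HSK})$ with high probability. This gives Remark 3.

*Proof.* A compact set in a space of dimension at most $d$ has a barycentric spanner [Awerbuch and Kleinberg, 2008]. That is, it has at most $d$ elements of which every element is a combination with coefficients in $[-1,1]$.

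Apply this to the feasible rows at $(s,a)$. Their entrywise maximum $\bar P(\cdot\mid s,a)$ then has total mass at most $d$. Summing over paths with $\bar P$ in place of $P$ shows that, for any state $s'$ outside layer 0 and any layer at or after it,
$$\sum_{s''\text{ in that layer}}\ \max_Pq^{\pi_k,P}(s''\mid s')\le d^{H-1}.$$

Put $e(s'\mid s,a)=\max_P|P-P^\star|(s'\mid s,a)$. This is at most $\bar P(s'\mid s,a)$ and at most $2\beta\|\varphi(s'\mid s,a)\|_{\Lambda_{k-1,h}^{-1}}$. Hence $\sum_{s'}e(s'\mid s,a)\le d\,\sigma_k(s,a)$.

Telescoping over the layers before $s''$ gives
$$|q^{\pi_k,P}(s'')-q^{\pi_k,P^\star}(s'')|\le\sum_{s,a,s'}q^{\pi_k,P^\star}(s,a)\,e(s'\mid s,a)\,q^{\pi_k,P}(s''\mid s').$$
Maximize over $P$, sum over $s''$, and double the result to account for both envelopes. $\square$

### A.8 PROOFS OF THE THEOREMS

**Proof of Theorem 1.** By Lemma 1, Lemma 3 applies with $r=r_0$. If $r_0=1/L$, then $r_0H^2S\ge H$. Otherwise $r_0H^2SK\asymp dH^{3/2}S^{3/2}\sqrt K$. This proves (a), and Lemma 4 proves (b).

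For the last statement, note that
$$\max\{H/\eta,\ 2\eta H^2SAK\}\ge H^{3/2}\sqrt{SAK}.$$
The assumption on $K$ ensures that $H^{3/2}\sqrt{SAK}\le K$ and $dH^{3/2}S^{3/2}\sqrt K\le HK$. The larger of the bounds in (a) and (b) therefore dominates both terms up to a constant. $\square$

**Proof of Theorem 2.** The lower bound in (a) is Lemma 3 with $r=r_0$. The upper bound follows from Lemmas 5 and 6.

For (b), consider the state $s_0$ and put $g_k=Q_k^b-B_k$, so that $|\eta g_k|\le1$. The exponential-weights inequality [Cesa-Bianchi and Lugosi, 2006] states that
$$\sum_k\big(\langle\pi_k,g_k\rangle-g_k(1)\big)\le\frac{\ln A}\eta+\eta\sum_k\langle\pi_k,g_k^2\rangle .$$
Here $g_k(1)\le0$, $g_k^2\le(Q_k^b)^2+B_k^2$ and $\eta B_k\le1$. Moreover,
$$\mathbb E_k\langle\pi_k,Q_k^b\rangle\ge\Delta(p_k-\gamma A),\qquad\mathbb E_k\langle\pi_k,(Q_k^b)^2\rangle\le\Delta^2A.$$
Since $\Delta\le H$, it follows that
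$$\mathbb E\,\mathrm{Reg}(K)\le\frac{\ln A}\eta+2\gamma HAK+2\,\mathbb E\sum_k\langle\pi_k(\cdot\mid s_0),B_k(s_0,\cdot)\rangle .\tag{12}$$

The maximizing rows in (4) form a kernel $P^b\in\mathcal P_{k-1}^{\rm rect}$. Unrolling (4) bounds the last inner product by $3\sum_sq^{\pi_k,P^b}(s)b_k(s)$.

A trajectory that avoids the hidden states is no more likely under $P^b$ than under $P^\star$. The other trajectories have total probability at most $p_k\mu_k^{\rm rect}$, and each collects bonus at most $3H^2$. Using $q^{\pi_k,P^\star}\le u_k$ in (3), we obtain
$$\sum_sq^{\pi_k,P^b}(s)b_k(s)\le3\gamma HSA+H\sum_{s,a}\big(u_k(s,a)-\underline u_k(s,a)\big)+3H^2p_k\mu_k^{\rm rect}.$$
The envelopes here are the coupled ones. Substituting part (a) and Lemma 5 into (12) proves (b). $\square$

**Proof of Theorem 3.** The lower bounds follow from Lemmas 7 and 3 with $r=r_1$.

For the non-rectangular sets, let $\mu(P)$ be the leak probability of a mixture $P$ given entry into the main branch, and let $N$ count the entries so far. Until a hidden state is observed, keep the mixtures with $N\mu(P)\le\ln(1/\delta)$. Afterwards keep all mixtures.

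A true mixture $P$ is excluded only if its first $\lfloor\ln(1/\delta)/\mu(P)\rfloor+1$ entries all fail to leak. This has probability at most $\delta$, so the sets are $\delta$-valid.

Under $P^\star$ no hidden state is ever observed. Applying Lemma 6 and indexing by $N$ gives
$$\mathbb E\,\Gamma\le H\Big(1+\sum_{N=1}^{K-1}\frac{\ln(1/\delta)}N\Big).\qquad\square$$

**Proof of Theorem 4.** Suppose that (9) holds in every episode for some $r$. Put $\kappa=\min\{1,nrL/16\}$ and $\Delta=T\kappa/4$. In the target layers, give main states loss $1$ and safe states loss $1-\kappa/4$. All other losses are zero. Then $\mathrm{Reg}(K)=\Delta\sum_kp_k$.

Let $\rho_k(s)=q^{\pi_k,P^\star}(s)/u_k(s)$, with $0/0=0$. Summing over targets, define $M_k=\frac1n\sum_s\rho_k(s)$. By (9), $\rho_k(s)\le1/(1+\kappa)\le1-\kappa/2$ at each target, so $M_k\le T-2\Delta$.

The estimator satisfies
$$\mathbb E_k\hat\ell_k(s,a)=\ell(s)\rho_k(s)\Big(1-\frac\gamma{u_k(s,a)+\gamma}\Big).$$
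For the policy $\pi$ that always plays action 2, this gives $\mathbb E_k\langle q^{\pi,P^\star},\hat\ell_k\rangle\le M_k$.

Now consider the learner. We have $q^{\pi_k,P_k}\le u_k$ everywhere, and $q^{\pi_k,P_k}(s)\ge p_k(1-\mu_k^{\rm rect})/n$ at each target. The occupancies of safe states are exact. Thus
$$\mathbb E_k\langle q^{\pi_k,P_k},\hat\ell_k\rangle\ge(1-p_k)(T-\Delta)+p_kM_k-Hp_k\mu_k^{\rm rect}-\gamma SA .$$
Subtracting the two bounds and applying (8) and Lemma 5 gives
$$\Delta\,\mathbb E\sum_k(1-p_k)\le R+\gamma SAK+H^2\beta\sqrt{dnK}.$$
Equivalently,
$$\mathbb E\,\mathrm{Reg}(K)\ge\Delta K-R-\gamma SAK-H^2\beta\sqrt{dnK}.$$

*Rectangular sets.* Lemmas 1 and 2 give (9) with $r=r_0$. Hence $\Delta K\ge c\min\{HK,d\sqrt{HS^3K}\}$.

*Coupled sets.* Modify the first routing layer so that $P^j$ sends every hidden state to index $jd^{L-1}\bmod n$. Only unvisited rows change, so Lemmas 1 and 5 still hold.

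Put $r=\min\{1/(nL),\sqrt{dn/(2K)}\}$. At every leak layer use the probability vector $w=(1-mr,r,\dots,r)$. It satisfies $D_{k,h}\le2r^2K/n\le d$. At the routing layers use the digits of the target index. By Lemma 1, the resulting kernel lies in the coupled set.

This kernel leaks with probability $1-(1-r)^L\ge rL/2$ and sends all leaked mass to the target. So (9) holds, and $\Delta K\ge c\min\{HK,\sqrt{dHS^3K}\}$. $\square$
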